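# How a Thresholded Predictive Modular Network Divides a Tie

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive modular neural network (PREMONN) classifies a time series by crediting the modules that predict it well. In practice the credits are kept above a threshold $h$. We ask how the network divides its decisions when several modules are equally good. We prove that, as $h\to0$, each module receives a deterministic share, which depends only on the shape of a polytope built from the prediction errors. For three tied modules the problem is solved exactly by a conformal map of a hexagon onto a triangle. No tied module gets more than one half, but adding a competitor can multiply a module's share by an arbitrarily large factor. The same map gives the leading constant in the free energy of the centered three-state random field Potts chain at strong coupling, which extends the known two-state result.

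## 1 Introduction

Suppose that a time series $y_1,y_2,\dots$ is to be assigned to one of $K$ sources. The PREMONN of Kehagias & Petridis (1997) runs one predictor per source, updates a credit for each predictor, and selects the largest credit. Its authors prove that the credit concentrates on the set $\mathcal K_0$ of modules with least mean loss. Their theorems do not describe what happens inside $\mathcal K_0$. Nor do they cover the threshold $h$, which is used in their experiments so that a discarded module can recover.

For example, let white noise be presented to the three predictors $\alpha y_{t-1}$, $\alpha y_{t-2}$, $\alpha y_{t-3}$. They are equally wrong, and by symmetry each should be selected a third of the time. If a tie has no such symmetry, *how often is each module selected?*

Ties without a threshold have been studied in Bayesian statistics (Berk, 1966; Yang & Zhu, 2018; Huggins & Miller, 2023; Choi et al., 2026). There the posterior does not settle, and selection probabilities are Gaussian orthant probabilities. We will see that a threshold changes these numbers, and that the change survives as $h\to0$.

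Ties between *two* modules with a small switching weight have been studied as the centered random field Ising chain (Fisher et al., 2001; Giacomin & Greenblatt, 2022). Its free energy is asymptotic to $d^2/(4\log(1/h))$, where $d^2$ is the variance of the loss difference (Collin, 2024; De Moor et al., 2024). Finer expansions are known (Collin et al., 2025; Collin, 2025). The corresponding Brownian quantity is the truncated variation (Łochowski & Miłoś, 2013). These analyses rest on a one-dimensional random walk. For more states we know of numerical and scaling results (Paul et al., 2002), but of no exact constant.

Our method borrows several ideas. Comparing credits with the best switching sequence of predictors is standard in online learning (Herbster & Warmuth, 1998), and reading a recursion backwards goes back to Loynes (1962). Three harmonic functions combine into a map onto a triangle, as in Smirnov (2001); see also Dubédat (2004). Informally, our limit is the equilibrium of an obliquely reflected Brownian motion. For planar polygons, Harrison et al. (1985) express such equilibria through the conformal map onto a half-plane, and their formula should give another route to our density. We argue directly instead, and find that the relevant map is onto the triangle formed by the modules themselves.

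The network is defined in Section 2. Convergence of the shares is stated for nonlinear modules in Section 3 and for linear modules in Section 4. Section 5 contains our main result, the conformal formula, and general properties of the shares. Prediction and the Potts chain are treated in Section 6, implementation in Section 7, and examples in Section 8. All proofs are in the Appendix.

## 2 Thresholded Time Series Classification

Module $k$ makes an error $e_t^k$ and incurs a loss $\ell_t^k$. For Bayesian credit with a common variance, $\ell_t^k=|e_t^k|^2/2\sigma^2$, but other losses are allowed. Starting from positive priors, the network computes

$$q_t^k=\frac{p_{t-1}^k e^{-\ell_t^k}}{\sum_j p_{t-1}^j e^{-\ell_t^j}},\tag{1}$$

$$p_t^k=\max(q_t^k,h),\tag{2}$$

where $0<h<1/K$. It selects $\hat Z_t=\arg\max_k p_t^k$. Renormalizing $p_t$ would not affect (1). All our results also hold if (2) is replaced by

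$$p_t^k=q_t^k+h(1-q_t^k),\tag{3}$$

which is, up to normalization, the filter for symmetric Markovian source switching.

Put $L=\log(1/h)$. For random quantities $r_n$ depending on $h$, we write $r_n\rightsquigarrow r$ if there are constants $\epsilon(h)$, tending to $0$ as $h\to0$, such that for each $h$

$$\limsup_{n\to\infty}|r_n-r|\le\epsilon(h)\quad\text{with prob. 1.}$$

Thus time tends to infinity first, and the threshold tends to zero afterwards. Finally, let $m_k=E\ell_t^k$, $m=\min_km_k$, $\mathcal K_0=\{k:m_k=m\}$ and $\mathcal K_1=\{k:m_k>m\}$.

## 3 Nonlinear Prediction Modules

The predictors enter only through the following assumptions.

**A1** The vectors $(\ell_t^1,\dots,\ell_t^K)$ form a stationary, ergodic, integrable sequence.

**A2** The linearly interpolated processes $n^{-1/2}\sum_{t\le ns}(m_k-\ell_t^k)$ converge jointly in law to $B_k(s)=\langle b_k,W(s)\rangle$. Here $W$ is a standard Brownian motion in a Euclidean space.

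**A3** The points $b_k$, $k\in\mathcal K_0$, are distinct.

The number $d_{jk}^2=|b_j-b_k|^2$ is the long-run variance of $\ell_t^j-\ell_t^k$. We call $T=\operatorname{conv}\{b_k:k\in\mathcal K_0\}$ the *polytope of the tie*.

A *schedule* on $[0,\tau]$ consists of labels $k_0,\dots,k_r\in\mathcal K_0$ and times $0=s_0\le\dots\le s_{r+1}=\tau$. Its reward is

$$\sum_{i=0}^r\big(B_{k_i}(s_{i+1})-B_{k_i}(s_i)\big)-r.\tag{4}$$

Schedule time runs from the present into the past. Let $U_k(\tau)$ be the largest reward with $k_0=k$, and let $M(\tau)=\max_kU_k(\tau)$. Define

$$X_k=\lim_{\tau\to\infty}\big(U_k(\tau)-M(\tau)\big),\qquad v=\lim_{\tau\to\infty}\frac{EM(\tau)}{\tau},\tag{5}$$

and put $X_k=-1$ for $k\in\mathcal K_1$. The *share* of module $k$ is $\rho_k=Prob(X_k=0)$.

**Theorem 1** *Suppose that A1–A3 hold. Then the limits (5) exist and, with prob. 1, exactly one $X_k$ is zero. For every Borel set $O\subset\mathbb R^K$ with $Prob(X\in\partial O)=0$,*

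$$\frac1n\#\{t\le n:L^{-1}\log p_t\in O\}\rightsquigarrow Prob(X\in O).\tag{6}$$

*In particular,*

$$\frac1n\#\{t\le n:\hat Z_t=k\}\rightsquigarrow\rho_k.\tag{7}$$

*A similarity of ratio $c$ applied to the points $b_k$ preserves the shares and multiplies $v$ by $c^2$.*

For comparison, when $h=0$, A2 implies that for $k\in\mathcal K_0$ the probability of $\hat Z_t=k$ tends to

$$\omega_k=Prob\big(B_k(1)>B_j(1)\text{ for all }j\in\mathcal K_0,\ j\ne k\big).$$

This is the normalized exterior angle of $T$ at $b_k$. Section 8 shows that $\rho_k$ and $\omega_k$ can be very different.

## 4 Linear Prediction Modules

For linear modules the assumptions can be verified and the polytope written down. Let the source be the stationary solution of

$$y_t=\alpha_1y_{t-1}+\dots+\alpha_Ny_{t-N}+\zeta_t,$$

where $\zeta_t$ is Gaussian white noise of variance $\sigma_0^2>0$. Module $k$ predicts $\sum_n\alpha_n^ky_{t-n}$. Put $P(z)=1-\sum_n\alpha_nz^n$ and $P_k(z)=1-\sum_n\alpha_n^kz^n$. The error $e_t^k$ has spectral density

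$$S_k(\lambda)=\frac{\sigma_0^2}{2\pi}\left|\frac{P_k(e^{i\lambda})}{P(e^{i\lambda})}\right|^2.$$

**Theorem 2** *Assume:*

**B1** *$P$ has no zeros in $|z|\le1$.*

**B2** *The $P_k$ are distinct and have no zeros in $|z|\le1$.*

**B3** *$\ell_t^k=|e_t^k|^2/2\sigma^2$.*

*Then A1–A3 hold, and one can take $b_k=\sqrt\pi\,\sigma^{-2}S_k\in L^2[-\pi,\pi]$. Every $b_k$ with $k\in\mathcal K_0$ is a vertex of $T$.*

In particular, three tied modules of this kind always form a nondegenerate triangle.

## 5 Decision Shares

### 5.1 Three Tied Modules

Let $\mathcal K_0=\{1,2,3\}$, and let $T$ be a nondegenerate triangle, placed in the complex plane. Let $a_k$ be the gradient of its $k$-th barycentric coordinate, so that

$$\langle a_k,b_i-b_j\rangle=\delta_{ki}-\delta_{kj},\qquad a_1+a_2+a_3=0.$$

The set

$$H=\{z:|\langle b_j-b_k,z\rangle|<1\text{ for all }j,k\in\mathcal K_0\}\tag{8}$$

is a hexagon with successive vertices $a_1,-a_3,a_2,-a_1,a_3,-a_2$. A point $z$ represents the credit ratios $p^j/p^k=e^{L\langle b_j-b_k,z\rangle}$. At the vertex $a_k$, both rivals of module $k$ are at the threshold. Module $k$ is selected in the parallelogram $H_k\subset H$ where $\langle b_k,z\rangle$ is largest.

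Let $Y$ be the random point defined by $\langle b_j-b_k,Y\rangle=X_j-X_k$. By Theorem 1, its law is the limiting distribution of the state of the network. We write $|T|$ for the area of $T$.

**Theorem 3** *Let $\Phi$ be the conformal map of $H$ onto the interior of $T$ with $\Phi(a_k)=b_k$ for $k=1,2,3$. Then $Y$ has density*

$$\frac{v}{|T|}\operatorname{Re}\Phi'(z),\qquad z\in H.\tag{9}$$

*Consequently, with integrals taken with respect to area,*

$$\rho_k=\frac{\int_{H_k}\operatorname{Re}\Phi'}{\int_H\operatorname{Re}\Phi'},\qquad v=\frac{|T|}{\int_H\operatorname{Re}\Phi'}.\tag{10}$$

The map $\Phi$ is one Schwarz–Christoffel map composed with the inverse of another. So (10) determines the shares from the three variances $d_{12}^2,d_{13}^2,d_{23}^2$.

### 5.2 Any Number of Tied Modules

**Theorem 4** *Suppose that A3 holds and $|\mathcal K_0|\ge2$. For $k\in\mathcal K_0$:*

*(a) $\rho_k\le1/2$.*

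*(b) $\rho_k>0$ if and only if $b_k$ is a vertex of $T$.*

*(c) Add to the tie the point $e/\delta$, where $e$ is a unit vector orthogonal to all the $b_j$. As $\delta\to0$, the share of module $k$ in the enlarged tie tends to $\omega_k/2$.*

Thus a very erratic new module takes half of the decisions. The old modules divide the other half in the proportions they would have had without a threshold.

## 6 Prediction

The credits also define a mixture forecast, whose cumulative logarithmic score is

$$\Lambda_n=\sum_{t=1}^n\log\sum_kp_{t-1}^ke^{-\ell_t^k}.$$

Normalizing the credits would change each term by at most $Kh$. Each best module scores $-m$ per step, and so does the mixture when $h=0$. With a small threshold, the mixture profits from a tie.

**Theorem 5** *Assume A1–A3 and also*

**C1** *For some $\nu>2$ and all $k$, $E|\sum_{t\le n}(\ell_t^k-m_k)|^\nu=O(n^{\nu/2})$.*

*Then*

$$L\left(\frac{\Lambda_n}{n}+m\right)\rightsquigarrow v.\tag{11}$$

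*For two tied modules, $v=d_{12}^2/4$. For three that form a triangle, $v$ is given by (10).*

Condition C1 holds under B1–B3, and for i.i.d. loss vectors with a moment of order greater than two.

Under rule (3),

$$e^{\Lambda_n}=\sum_{k_1,\dots,k_n}p_0^{k_1}\exp\Big(-L\,\#\{t:k_t\ne k_{t+1}\}-\sum_t\ell_t^{k_t}\Big).$$

This is the partition function of the Potts chain with coupling $L$ in a random field. For centered fields, (11) says that its free energy is $(v+o(1))/L$. This is also the top Lyapunov exponent of its transfer matrices. The two-state case recovers the constant cited in the Introduction. The three-state constant appears to be new, even for i.i.d. Gaussian fields.

## 7 Implementation Issues

**Variance and priors.** Changing the common variance $\sigma^2$ only rescales $T$. Hence the limiting shares cannot be tuned through the variance. They are also independent of the priors and of the modules in $\mathcal K_1$.

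**Size of the threshold.** The large parameter in our analysis is $\log(1/h)$, which is only about $4.6$ for $h=0.01$. We prove no rate of convergence, and make no claim about accuracy at such thresholds.

## 8 Examples

Let $I_t(a,b)$ be the distribution function of the Beta$(a,b)$ law, and put

$$J=\int_0^1I_t(\tfrac13,\tfrac13)\,dI_t(\tfrac16,\tfrac12)\approx0.2887.$$

**Theorem 6** *(a) If $T$ is equilateral with side $d$, then $v=d^2/(2+2J)$.*

*(b) If $T$ is isosceles with apex $b_3$ and base angles $\theta$, then $\omega_3=\theta/\pi$, whereas*

$$\log\rho_3=-\frac{\pi}{2\theta}+O\Big(\log\frac1\theta\Big)\qquad\text{as }\theta\to0.$$

### 8.1 A Symmetric Tie

By Theorem 2, the three predictors of the Introduction form an equilateral triangle when $0<|\alpha|<1$. So do three independent centered Potts fields of variance $\vartheta^2$. Their free energy is therefore asymptotic to

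$$\frac{\vartheta^2}{(1+J)L}\approx\frac{0.776\,\vartheta^2}{L},$$

against $0.5\,\vartheta^2/L$ for two states.

As an informal check, let one of three modules, chosen uniformly, score a point at each step. Then $d^2=2/3$ and $1/v\approx3.866$. With an integer switching cost $L$, the best schedule is governed by a finite Markov chain. Its score per step exceeds $1/3$ by $2/3$, $10/51$ and $44/393$ for $L=0,1,2$. The reciprocals increase by $3.600$ and then by $3.832$, close to the predicted slope.

### 8.2 A Competitor That Helps

Every simplex arises from a network. Place its circumcenter at the origin, let $y_t$ be standard Gaussian vector white noise, and let module $k$ predict the constant $b_k$, with $\sigma=1$.

Take the triangle of Theorem 6(b), and add a fourth module as in Theorem 4(c). The share of module 3 rises from roughly $e^{-\pi/2\theta}$ to nearly $\theta/2\pi$. The ratio is unbounded as $\theta\to0$. This cannot happen when $h=0$, because a new module then leaves the credit ratios of the old ones unchanged.

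## 9 Conclusions

We have determined how a thresholded PREMONN behaves inside the set of its best modules.

1. The limiting shares are deterministic and depend only on the shape of the tie.
2. For three modules, one conformal map gives the shares, the distribution of the credits and the predictive gain.
3. A module's selection frequency is a poor measure of its quality. An optimal module can have a tiny share, and a new competitor can raise it.

Two problems are left open.

1. **Larger ties.** Theorems 1, 4 and 5 hold for any number of modules, but we have no analogue of (10) for four or more.
2. **Finite thresholds.** The correction terms known for two states remain to be found for three.

## A Appendix

We begin with three lemmas on schedules. Take any finite label set, a continuous path $f$ on $[0,\tau]$, a cost $c>0$ and a terminal bonus $\xi$. Let $U_k(f,c,\xi)$ be the supremum of

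$$\sum_i\big(f_{k_i}(s_{i+1})-f_{k_i}(s_i)\big)-cr+\xi_{k_r}$$

over schedules with $k_0=k$, and let $M(f,c,\xi)=\max_kU_k(f,c,\xi)$. Call $[s,s+1]$ a *reset for $k$* if

$$(f_k-f_j)(t')-(f_k-f_j)(t)>10(t'-t)-\tfrac12$$

for all $j\ne k$ and $s\le t\le t'\le s+1$.

**Lemma 1** *(i) The supremum is attained and is continuous in $(f,c,\xi)$. On compact sets of these data, optimal schedules have a bounded number of switches.*

*(ii) If $[s,s+1]\subset(0,\tau)$ is a reset for $k$, then $U_j(f,1,\xi)=U_j^-+U^+$ for all $j$. Here $U_j^-$ is the best reward on $[0,s+\frac12]$ with first label $j$ and last label $k$. The term $U^+$ is the best reward on $[s+\frac12,\tau]$, bonus included, with first label $k$.*

**Proof:** (i) Choose $\delta$ so that each $f_j$ varies by at most $c/2$ on intervals of length $\delta$. At most $\tau/\delta$ pieces of a schedule are longer than $\delta$. So the reward is at most $C-cr/2$, with $C$ uniform on compact sets of data. The supremum may therefore be taken over a fixed compact set of schedules, on which the reward is jointly continuous.

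(ii) It suffices to show that an optimal schedule has a piece labelled $k$ containing $s+\frac12$. Suppose not. Take the maximal run of pieces with other labels that contains this time. Relabel by $k$ the part of the run inside $[s,s+1]$, which consists of $n$ pieces, say.

If the whole run lies in $[s,s+1]$, this saves $n+1$ switches and loses less than $n/2$. Otherwise the relabelled part has length at least $\frac12$. At least $n-1$ switches disappear and at most two appear, so the gain exceeds $5-n/2+n-3>0$. The first and last labels are unchanged, so both cases contradict optimality. •

**Lemma 2** *Let $g$ be a continuous random path with $g(0)=0$ and $E|g(t)-g(t')|^\nu\le C|t-t'|^{\nu/2}$, where $\nu>2$. For $1<\mu<\nu/2$, the $L^\mu$ norm of $M(g,c,0)$ is bounded uniformly over $c\ge\frac12$, over horizons at most $\tau$, and over all such $g$.*

**Proof:** Put $\epsilon_j=1/(8(j+1)^2)$, so that $2\sum_{j\ge0}\epsilon_j<\frac12$. Up to endpoints, each piece is a union of nonoverlapping dyadic subintervals of $[0,\tau]$, at most two from each generation. Different pieces use different intervals. Hence every reward is at most

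$$\tfrac12+\sum_{j\ge0}\ \sum_{I\text{ of generation }j}(|\Delta_Ig|-\epsilon_j)_+,$$

where $\Delta_Ig$ is the increment of $g$ over $I$. Now $(|x|-\epsilon)_+^\mu\le\epsilon^{\mu-\nu}|x|^\nu$. By Minkowski's inequality the double sum has norm at most

$$C'\sum_j2^j\big(\epsilon_j^{\mu-\nu}2^{-j\nu/2}\big)^{1/\mu}<\infty.$$

A schedule without switches supplies the lower bound. •

Call a schedule *proper* if its pieces have positive length and consecutive labels differ.

**Lemma 3** *Assume A3. With prob. 1, $U_k(\tau)-M(\tau)$ is eventually constant and $X_k>-1$, for all $k\in\mathcal K_0$. The limit $v$ exists.*

*If $x$ is fixed with $\max_kx_k-\min_kx_k<1$, then with prob. 1, for every integer $\tau$, exactly one schedule maximizes $x_{k_0}$ plus the reward (4), and it is proper. In particular $x_k+X_k$ has a unique maximizer in $\mathcal K_0$.*

**Proof:** Let $b_k$ be a vertex of $T$. Some vector $w$ satisfies $\langle b_k-b_j,w\rangle\ge10$ for all other $j\in\mathcal K_0$. With positive probability, $W(t)$ stays close enough to $tw$ on $[0,1]$ to make this interval a reset. By independence, infinitely many integer intervals are resets. Lemma 1(ii) now gives eventual constancy.

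A maximizing schedule is proper. Indeed, deleting an empty piece or merging equal labels saves a switch, and lowers $x_{k_0}$ by less than $1$.

For uniqueness we use Lemma 2.6 of Kim & Pollard (1990): a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer. Proper schedules form a countable disjoint union of open simplices. By A3, the rewards of two distinct proper schedules differ by a variable of positive variance. So that lemma applies.

Next take $x=0$ and a large integer $\tau$. The optimal schedule keeps its first label $j$ for a positive time. For $k\ne j$ there are arbitrarily small $s$ with $B_k(s)>B_j(s)$. Using $k$ on $[0,s]$ shows that $U_k(\tau)>M(\tau)-1$.

Finally, let primes refer to the path $W(s+\cdot)-W(s)$. Cutting and joining schedules gives

$$M(s)-1\le M(\tau)-M'(\tau-s)\le M(s).\tag{12}$$

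So $EM(\tau)$ is subadditive. It is nonnegative, and locally bounded by Lemma 2. Hence $v$ exists. •

**Proof of Theorem 1:** Lemma 3 gives the first assertion. A translation of the $b_k$ adds the same centered variable to all rewards. An orthogonal map preserves their law, and a dilation by $c$ is a time change by $c^2$. This proves the last assertion. For (6), subtract $m$ from all losses, so that $m=0$.

*Step 1: comparison with schedules.* Fix an integer $\tau$, and put $N_h=\lceil L^2\rceil$ and $n=\tau N_h$. Consider a window of $n$ steps, numbered $1,\dots,n$, with an arbitrary initial state $p_0\in[h,2]^K$. The actual state lies in this set at all positive times.

Put $w_t^k=e^{\Lambda_t}p_t^k$ and $\tilde w_t^k=w_{t-1}^ke^{-\ell_t^k}=e^{\Lambda_t}q_t^k$. Both (2) and (3) give

$$\max\big(\tilde w_t^k,\,h\max_j\tilde w_t^j\big)\le w_t^k\le\tilde w_t^k+h\sum_j\tilde w_t^j.\tag{13}$$

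Let $f^h$ be the piecewise linear path with $f_k^h(i/N_h)=-L^{-1}\sum_{t=n-i+1}^n\ell_t^k$. Put $\xi_k=L^{-1}\log p_0^k\in[-1,1]$ and $c_h=1-L^{-1}\log(2nK)$, so that $c_h\to1$. Using all $K$ labels, we claim that

$$U_k(f^h,1,\xi)-\frac{\log2}{L}\le\frac{\log w_n^k}{L}\le U_k(f^h,c_h,\xi)+\frac{\log2}{L}.\tag{14}$$

Iterating the right side of (13) gives a sum of terms $\exp(L\cdot\text{reward})$, over schedules that switch at distinct grid points of $[0,\tau)$. At most $(nK)^r$ of them have $r$ switches. Their total is at most $2^{-r}\exp(LU_k(f^h,c_h,\xi))$, which proves the upper bound.

Iterating the left side gives the largest of the same terms. Since $f^h$ is piecewise linear, some optimal schedule switches only at distinct grid points. Deleting a switch at $\tau$ loses at most $L^{-1}\log2$. This proves the lower bound.

*Step 2: the limit of a window.* Write $f_k^h(s)=g_k^h(s)-m_kN_hs/L$. By A2 and the reversibility of Brownian increments, $g^h$ converges in law to $B$. Along any sequence $h\to0$, Skorokhod's representation lets us assume uniform convergence with prob. 1.

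Suppose that $\xi^h\to\xi$ and that the cost tends to $1$. The optimal rewards are bounded below, since one may switch at once to a label in $\mathcal K_0$. The bound in the proof of Lemma 1(i), applied to $g^h$, shows that optimal schedules have boundedly many switches and spend time $O(1/L)$ in $\mathcal K_1$. Their limits therefore use $\mathcal K_1$ only on empty pieces. Conversely, the reward of any fixed schedule of this kind converges.

Empty pieces other than the first and last can be deleted. So, for $k\in\mathcal K_0$, both sides of (14) tend to $U_k(B,1,\tilde\xi)$ with label set $\mathcal K_0$, where

$$\tilde\xi_j=\max\big(\xi_j,\ \max_{i\in\mathcal K_1}\xi_i-1\big).$$

For $k\in\mathcal K_1$ they tend to $M(B,1,\tilde\xi)-1$.

Now $1/K\le\max_kp_n^k\le2$. If $(B_k)_{k\in\mathcal K_0}$ has a reset in $(0,\tau)$, Lemma 1(ii) therefore gives $L^{-1}\log p_n\to X$. This holds uniformly in $p_0$, since every sequence $\xi^h$ has a convergent subsequence.

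*Step 3: time averages.* Let $O$ be open. Let $E_{h,\tau}$ be the event that the losses in the window force $L^{-1}\log p_n\in O$ for every $p_0\in[h,2]^K$. This is an open condition on the losses. By Step 2,

$$\liminf_{h\to0}Prob(E_{h,\tau})\ge Prob\big(X\in O,\text{ and there is a reset in }(0,\tau)\big).$$

Apply the Ergodic Theorem to the shifts of $E_{h,\tau}$. With prob. 1, the lower frequency of visits to $O$ is at least $\sup_\tau Prob(E_{h,\tau})$. The lower limit of this constant, as $h\to0$, is at least $Prob(X\in O)$.

Applying this to the interior of a set and to the interior of its complement proves (6). Since $X$ has a unique largest coordinate, (7) follows. •

**Proof of Theorem 2:** The vector $\eta_t=(y_t,\dots,y_{t-N})$ is a stable Gaussian autoregression of order one, so A1 holds. Let $\mathcal P$ be its transition operator. Each centered loss is $Q(\eta_t)$ for a quadratic polynomial $Q$. By B1, the series $\hat Q=\sum_{r\ge0}\mathcal P^rQ$ converges to a quadratic polynomial, and

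$$Q(\eta_t)=\big[\hat Q(\eta_{t+1})-\mathcal P\hat Q(\eta_t)\big]+\hat Q(\eta_t)-\hat Q(\eta_{t+1}).$$

The brackets are stationary ergodic martingale differences with all moments, and the remainder telescopes. The invariance principle for such differences (Billingsley, 1968, Theorem 23.1), applied to linear combinations, gives A2. Burkholder's inequality gives C1. By the Gaussian fourth moment formula and Parseval's identity,

$$\sum_{r\in\mathbb Z}\operatorname{Cov}(\ell_0^j,\ell_r^k)=\frac1{2\sigma^4}\sum_r\operatorname{Cov}(e_0^j,e_r^k)^2=\frac{\pi}{\sigma^4}\int_{-\pi}^{\pi}S_jS_k.$$

This identifies the $b_k$.

Under B2, $P_k$ is determined by its modulus on the unit circle, so the $S_k$ are distinct. Also $\int\log|P_k(e^{i\lambda})|\,d\lambda=0$, so $\int\log S_k$ does not depend on $k$. By strict concavity of the logarithm, no $S_k$ is a convex combination of the others. •

The next lemma holds for ties of any size at least two. Translate the tied points into the linear span of their differences, and take $W$ and the set $H$ of (8) in that space. With all labels in $\mathcal K_0$, define

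$$V(z)=E\max_k\big(\langle b_k,z\rangle+X_k\big).$$

Let $u_k(z)$ be the probability that $k$ is the unique maximizer in this expression. Thus $\rho_k=u_k(0)$.

**Lemma 4** *In $H$ the $u_k$ are harmonic, $\sum_ku_k=1$, $\nabla V=\sum_ku_kb_k$ and $\Delta V=2v$. Moreover, $u_j(z)\to0$ as $z$ tends to any boundary point at which $\langle b_i-b_j,z\rangle=1$ for some $i$.*

**Proof:** For fixed $z\in H$, Lemma 3 shows that the maximizer is almost surely unique. This gives $\sum u_k=1$ and, by dominated convergence, the formula for $\nabla V$.

Let $S$ be the exit time of $z+W$ from a ball centered at $z$ with closure in $H$. Add $\langle b_{k_0},z\rangle$ to the reward of each schedule. Suppose a schedule first switches, from $k$ to $j$, at a time $s\le S$. Starting with $j$ instead gains

$$1+\langle b_j-b_k,z+W(s)\rangle>0.$$

So optimal schedules do not switch in $[0,S]$. For $s\le S<\tau$, with primes as in (12), it follows that

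$$\max_k\big(\langle b_k,z\rangle+U_k(\tau)\big)=\max_k\big(\langle b_k,z+W(s)\rangle+U_k'(\tau-s)\big),\tag{15}$$

and both sides have the same maximizers.

Take $s=S$ and let $\tau\to\infty$. The strong Markov property gives $u_k(z)=Eu_k(z+W(S))$. Hence the bounded measurable function $u_k$ is harmonic, and $V$ is smooth in $H$.

Now let $s$ be deterministic. By Lemma 1(ii), applied to a reset after $s$, the difference $M(\tau)-M'(\tau-s)$ is eventually equal to a random variable $\Gamma_s$. By (12) and dominated convergence, $EM(\tau)-EM(\tau-s)\to E\Gamma_s$. Averaging over $\tau=s,2s,\dots$ gives $E\Gamma_s=vs$. On the event $\{S>s\}$, (15) becomes

$$\max_k\big(\langle b_k,z\rangle+X_k\big)+\Gamma_s=\max_k\big(\langle b_k,z+W(s)\rangle+X_k'\big).$$

For $s\le1$ all terms are bounded in $L^2$, by (12) and Lemma 2. Also $Prob(S\le s)$ tends to zero faster than any power of $s$. Therefore

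$$V(z)+vs=EV(z+W(s))+o(s).$$

Since $V$ is Lipschitz everywhere and smooth near $z$, we obtain $\Delta V(z)=2v$.

Finally, $u_j(z)\le Prob(X_j-X_i>\langle b_i-b_j,z\rangle)$, and $X_j-X_i<1$ with prob. 1 by Lemma 3. This gives the boundary values. •

**Proof of Theorem 3:** Throughout, $\{i,j,k\}=\{1,2,3\}$ and $D_i=\langle a_i,\nabla\rangle$. The pair $a_1,a_2$ is the dual basis of $b_1-b_3,b_2-b_3$. So the triples $(a_k)$ and $(b_k)$ have the same orientation, and $\Phi$ exists.

*Step 1: three harmonic functions.* By Lemma 4, $D_kV-u_k$ is constant. Hence

$$c_{jk}:=-D_ju_k=-D_jD_kV$$

is symmetric in $j,k$ and harmonic. It is nonnegative, because moving along $a_j$ favors $j$ equally against both rivals and so cannot increase $u_k$. We have

$$\operatorname{Hess}V=\sum_{j<k}c_{jk}\,(b_j-b_k)\otimes(b_j-b_k).\tag{16}$$

Indeed, both sides agree on the three pairs $(a_j,a_k)$, and these values determine a symmetric form because $a_1+a_2+a_3=0$. Taking traces gives $\sum_{j<k}d_{jk}^2c_{jk}=2v$.

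If $v$ were zero, each $u_k$ would be constant, and hence zero by its boundary values. This contradicts $\sum u_k=1$. So we may define

$$\phi_i(z)=\frac{d_{jk}^2\,c_{jk}(-z)}{2v}.\tag{17}$$

These are nonnegative harmonic functions on $H$ with sum $1$.

*Step 2: boundary values.* The side of $H$ from $a_i$ to $-a_j$ lies on the line $\langle b_i-b_j,z\rangle=1$ and is parallel to $a_k$. On it $u_j$ vanishes. By Schwarz reflection, $u_j$ extends harmonically across the open side, where its tangential derivative $D_ku_j=-c_{jk}$ is zero. The same holds with $j$ and $k$ exchanged. Thus $\phi_i$ vanishes on both open sides adjacent to $-a_i$.

*Step 3: holomorphy.* Translate $T$ so that its circumcenter is $0$, and let $R$ be its circumradius. This changes $V$ only by a linear function. From $\bar b_j=R^2/b_j$ we get

$$\overline{(b_j-b_k)}^{\,2}=-\frac{R^2d_{jk}^2}{b_1b_2b_3}\,b_i.$$

Put $\Psi=\sum_i\phi_ib_i$. By (16),

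$$4(\partial_z^2V)(-z)=\sum_{j<k}c_{jk}(-z)\,\overline{(b_j-b_k)}^{\,2}=-\frac{2vR^2}{b_1b_2b_3}\,\Psi(z).$$

Since $\Delta V$ is constant, $\partial_z^2V$ is holomorphic. Hence so is $\Psi$.

*Step 4: identification.* The function $F=\Psi-\Phi$ is bounded and holomorphic. On the open sides adjacent to $-a_i$, the $i$-th barycentric coordinates of both $\Psi$ and $\Phi$ tend to zero, so $\langle a_i,F\rangle\to0$. Thus, away from six vertices, all boundary cluster values of $F$ lie in a union $\Sigma$ of three bounded segments through $0$.

The complement of $\Sigma$ is connected. For $w\notin\Sigma$, Runge's theorem gives a polynomial $Q$ with $|Q|\le1$ on $\Sigma$ and $|Q(w)|>1$. The maximum principle for bounded holomorphic functions allows finitely many exceptional boundary points, so $|Q\circ F|\le1$. Hence $F(H)\subset\Sigma$.

By the open mapping theorem, $F$ is constant. The constant is orthogonal to every $a_i$, so $\Psi=\Phi$.

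*Step 5: the density.* By Lemma 3, $Y\in H$ with prob. 1. Use the coordinates $\langle b_i-b_k,z\rangle$ and $\langle b_j-b_k,z\rangle$. Their coordinate derivatives are $D_i$ and $D_j$, and their Jacobian is $2|T|$. In these coordinates, $u_k(-z)$ is the joint distribution function of $Y$. So the density of $Y$ on $H$ is

$$2|T|\,D_iD_j[u_k(-z)]=2|T|\,\frac{2v}{d_{jk}^2}\,D_i\phi_i(z).$$

Since $\phi_i$ is the $i$-th barycentric coordinate of $\Phi$,

$$D_i\phi_i=\langle a_i,\Phi'a_i\rangle=|a_i|^2\operatorname{Re}\Phi'.$$

Substituting $|a_i|=d_{jk}/(2|T|)$ gives (9). Integration gives (10). •

**Proof of Theorem 4:** By Lemma 3, $X_k=0$ exactly when the optimal schedule starts with $k$ for all large integers $\tau$.

(a) Suppose that the optimal schedules for $B$ and for $-B$ both start with $k$, with first pieces of lengths $s$ and $s'$. By symmetry assume $s\le s'$. If $s=\tau$, then $B_k(\tau)$ is both the strict maximum and the strict minimum of the $B_j(\tau)$, which is impossible.

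Otherwise let $j$ be the second label of the schedule for $B$. Starting with $j$ is strictly worse, so $B_k(s)-B_j(s)>1$. But then the schedule for $-B$ is improved by using $j$ on $[0,s]$ and paying for one more switch. So the two events are disjoint. Each has probability $\rho_k$.

(b) If $b_k$ is not a vertex, a first piece labelled $k$ can be given the label of some vertex without loss. This contradicts uniqueness, so $\rho_k=0$.

If $b_k$ is a vertex, then $[0,1]$ is a reset for $k$ with positive probability. On this event, suppose that a schedule starts with a run of other labels, having $n$ pieces in $[0,1]$. Relabel that part by $k$. The gain exceeds $n-n/2$ if the run ends in $[0,1]$, and $10-n/2+n-2$ otherwise. Hence the optimal schedule starts with $k$.

(c) After rescaling, the paths are $\delta B_k$ and an independent standard Brownian motion $B_*$. Consider also the two-label problem with paths $0$ and $B_*$. Choose a reset for $*$ after time $1$, and an integer $\tau$ beyond it, as functions of $B_*$. For all small $\delta$ this interval is also a reset in the enlarged problem. So the horizon $\tau$ determines the selected label in both problems.

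Let $\delta\to0$ along a sequence. By Lemma 1(i), every subsequential limit of optimal schedules becomes optimal for the two-label problem when the old labels are identified. It is therefore the unique, proper optimal schedule of that problem.

With probability $\frac12$ this schedule starts with $*$, and then so do the optimal schedules for small $\delta$. Otherwise it starts with the zero path, on an interval $[0,s]$ with $s>0$ determined by $B_*$. In that case the first label for small $\delta$ maximizes $B_k(s_\delta)$, where $s_\delta\to s$. So it is eventually the maximizer of $B_k(s)$. By independence and scaling, this maximizer is unique and has law $(\omega_k)$. Bounded convergence completes the proof. •

**Proof of Theorem 5:** Take $m=0$ and keep the notation of the proof of Theorem 1. Maximize (14) over $k$, and use $|\xi_k|\le1$ and $1/K\le\max_kp^k\le2$. For small $h$ and every window $t+1,\dots,t+n$ with $t\ge1$, we get

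$$M(f^h,1,0)-2\le\frac{\Lambda_{t+n}-\Lambda_t}{L}\le M(f^h,c_h,0)+2,$$

where $f^h$ is built from that window.

By A1, the increments of $\Lambda_t$ are $o(t)$ with prob. 1. So the average of the middle term over the first $t$ windows differs from $n\Lambda_t/(Lt)$ by $o(1)$. By the Ergodic Theorem, all limit points of $L\Lambda_t/t$ lie between

$$\frac{L^2}{n}\big(EM(f^h,1,0)-2\big)\quad\text{and}\quad\frac{L^2}{n}\big(EM(f^h,c_h,0)+2\big).$$

Both maxima converge in law to $M(\tau)$, by Step 2 of the proof of Theorem 1. They lie between $g_k^h(\tau)$, for any $k\in\mathcal K_0$, and $M(g^h,\frac12,0)$. By C1 and stationarity, $g^h$ satisfies the hypothesis of Lemma 2 uniformly in $h$. So the maxima are uniformly integrable, and the two bounds tend to $(EM(\tau)\mp2)/\tau$. Letting $\tau\to\infty$ proves (11).

For two modules, $H$ is an interval of length $2/d_{12}$. By Lemma 4, $u_2$ runs linearly from $0$ to $1$ across it. Hence $2v=V''=d_{12}^2/2$. •

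**Proof of Theorem 6:** (a) By scaling, take the $b_k$ to be the cube roots of unity, with $b_1=1$. Then $d^2=3$, $|T|=3\sqrt3/4$ and $a_k=\frac23b_k$. By symmetry, $\Phi$ maps the equilateral triangle $(0,\frac23,\frac23e^{i\pi/3})$ onto the right triangle $(0,1,\frac12e^{i\pi/3})$.

Parametrize both triangles by Schwarz–Christoffel maps of the half-plane. The point at fraction $I_t(\frac13,\frac13)$ of the outer side is sent to the point at fraction $\beta=I_t(\frac16,\frac12)$ of the segment from $1$ to $\frac12e^{i\pi/3}$. Integration by parts shows that the mean of $\beta$ along the outer side is $1-J$.

The outward normal component of $\Phi$ on this side is $\frac{\sqrt3}2(1-\beta/2)$. Since $\operatorname{div}\Phi=2\operatorname{Re}\Phi'$,

$$\int_H\operatorname{Re}\Phi'=\frac12\cdot6\cdot\frac23\cdot\frac{\sqrt3}2\cdot\frac{1+J}2=\frac{\sqrt3}2(1+J).$$

Now apply (10).

(b) The exterior angle at the apex is $2\theta$, which gives $\omega_3$. Take $b_1=-1$, $b_2=1$, $b_3=i\epsilon$, with $\epsilon=\tan\theta$ small, and put $\kappa=1/(2\epsilon)$. Then

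$$H=\{|\operatorname{Re}z|<\tfrac12,\ |\operatorname{Re}z|+\epsilon|\operatorname{Im}z|<1\},$$

with $a_1=-\frac12-i\kappa$, $a_2=\frac12-i\kappa$ and $a_3=2i\kappa$.

By symmetry, $\Phi$ maps the imaginary axis into itself, so $|\Phi(is)-b_3|=\epsilon(1-\phi_3(is))$. Also $D_3u_3=c_{13}+c_{23}$, and $u_3$ tends to zero at $-a_3$. Integrating from $-a_3$ to $0$ and using (17), we get

$$\rho_3=\frac{2v}{1+\epsilon^2}\int_0^{2\kappa}|\Phi(is)-b_3|\,ds.\tag{18}$$

The constant $v$ is monotone in $T$, because any piece of a schedule can be given a vertex label without loss. Comparison with the segment $[-1,1]$ and with a fixed triangle gives $1\le v\le C$. Here and below, $c$ and $C$ are positive constants independent of $\theta$.

Let $\psi=\pi-2\theta$ be the apex angle, and define

$$G=\operatorname{Im}\left(\frac{\Phi-b_3}{b_1-b_3}\right)^{\pi/\psi}.$$

This function is harmonic, and $0<G\le1$. It vanishes on $\partial H$ except on the two sides adjacent to $-a_3$. On the imaginary axis,

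$$|\Phi-b_3|=\sqrt{1+\epsilon^2}\;G^{\psi/\pi}.$$

Comparison with the harmonic measure of the base of the half-strip $\{|\operatorname{Re}z|<\frac12,\ \operatorname{Im}z>-\kappa\}$ gives

$$G(is)\le Ce^{-\pi(\kappa+s)}\qquad(0\le s<2\kappa).$$

For a lower bound, start a planar Brownian motion at $-i\kappa$. With probability $\frac14$ it leaves the unit square centered there through the lower half of a vertical side. In that case it leaves $H$ through a side adjacent to $-a_3$, where $\phi_3=0$. Hence $\phi_3(-i\kappa)\le\frac34$. Since $\pi/\psi\le2$, it follows that $G(-i\kappa)\ge c\epsilon^2$.

Harnack's inequality extends this bound to the segment $\{|\operatorname{Re}z|\le\frac14,\ \operatorname{Im}z=-\kappa\}$. Separation of variables in the rectangle $\{|\operatorname{Re}z|<\frac12,\ |\operatorname{Im}z|<\kappa\}$ then gives

$$G(is)\ge c\epsilon^2e^{-\pi\kappa}\qquad(0\le s\le1).$$

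Inserting both bounds in (18) yields $\log\rho_3=-\psi\kappa+O(\log(1/\epsilon))$. Finally, $\psi\kappa=\pi/(2\theta)+O(1)$. •
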